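# Limits of the One-vs-Each Hierarchy for Gaussian Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-vs-each bound belongs to a hierarchy of lower bounds on the softmax whose factors involve more and more classes. We study how tight any such pointwise bound can be in expectation when the $K$ scores are Gaussian with variances at most $\sigma^2$. If every factor is log-concave and involves $s$ classes, the optimal worst-case gap is $\Theta(\sigma\sqrt{\log(K/s)})$, for large $K$, $\sigma^2\ge 3\log_2K$ and $s\le K/\mathrm{polylog}\,K$. The lower bound allows any variational parameters, and even factors that depend on $s$ arbitrary linear combinations of the scores. For large $\sigma$, guaranteeing a gap of one nat for all $K$ takes $e^{\Theta(\sigma^2)}$ classes per factor when the factors are log-concave, but only $\sigma^{\Theta(1)}$ when they are arbitrary. These results concern the size of the factors, not their number or the cost of finding them.

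## 1 Introduction

A softmax model with scores $\mathbf f\in\mathbb R^K$ assigns to class $k$ the log probability

$$\log p(y=k\mid \mathbf f)=f_k-\mathrm{lse}(\mathbf f),\qquad \mathrm{lse}(\mathbf f)=\log\sum_{m=1}^K e^{f_m}.$$

In Gaussian variational inference the scores follow a distribution $q=\mathcal N(\boldsymbol\mu,\Sigma)$, and the objective contains the $K$-dimensional integral $\mathbb E_q\,\mathrm{lse}(\mathbf f)$. A standard remedy is to bound $\mathrm{lse}$ by a sum of low-dimensional terms. The one-vs-each bound of Titsias (2016) does this with pairs:

$$\mathrm{lse}(\mathbf f)\le f_k+\sum_{m\ne k}\log\left(1+e^{f_m-f_k}\right).\tag{1}$$

Titsias observed that merging classes gives a hierarchy of tighter bounds, whose terms are again convex, and he proposed variational Bayesian inference as a future application.

This paper determines how much such a hierarchy can achieve, even when its terms are redesigned for the distribution $q$ at hand. There are three results.

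1. With convex terms, splitting the classes into blocks and applying Jensen's inequality is worst-case optimal up to a constant, provided $K$ is large, $\sigma^2\ge3\log_2K$ and $s\le K/\mathrm{polylog}\,K$. In that regime, terms with $K^{0.99}$ classes improve on the best pairwise terms by only a constant factor.
2. Without convexity, every Gaussian admits a bound with $s$ classes per term and gap $O(\sigma\log K/\sqrt s)$.
3. For large $\sigma$, a gap of one nat for all $K$ takes $e^{\Theta(\sigma^2)}$ classes per convex term, and $\sigma^{\Theta(1)}$ classes per arbitrary term.

As for earlier work, bounds on the expected softmax include the quadratic bounds of Böhning (1992) and Bouchard (2007), the Jensen bound of Blei and Lafferty (2007), and the tilted bound of Knowles and Minka (2011). Ruiz et al. (2018) use a Jensen-type bound at large scale, and Snell and Zemel (2021) use (1) for Gaussian process classification. We are not aware of an earlier lower bound on the gap that covers this whole family.

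Generic chaining estimates Gaussian maxima up to constant factors (Talagrand, 2014), and Chu and Raginsky (2026) give analogues for soft maxima. A constant factor is too coarse for the gaps studied here. Meka (2015) approximates expected Gaussian maxima within $1+\varepsilon$, but not through pointwise bounds. For arbitrary events, estimating the probability of a union requires intersections of about $\sqrt K$ of them (Linial and Nisan, 1990). Our non-convex construction avoids this barrier by adapting an idea of Bazzi (2009) and Razborov (2009), who square $L^2$ approximations to obtain pointwise bounds.

## 2 Bounds with convex terms

We first derive two bounds (Section 2.1), then prove the main lower bound (Section 2.2), and finally apply it to existing methods (Section 2.3). Throughout, $K\ge2$ and $\Sigma_{kk}\le\sigma^2$ for all $k$. The symbols $c$ and $C$ denote positive absolute constants.

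### 2.1 Derivation of two bounds

A **bound** is a finite sum $U=\sum_j\phi_j$ of real-valued, $q$-integrable terms such that $\mathrm{lse}(\mathbf f)\le U(\mathbf f)$ for every $\mathbf f\in\mathbb R^K$. It gives $p(y=k\mid\mathbf f)\ge e^{f_k}\prod_je^{-\phi_j(\mathbf f)}$. Its **gap** is $\mathbb E_q[U-\mathrm{lse}]$. The terms may depend on $q$ and $k$ in any way, so variational parameters are unrestricted.

A bound has **order** $s$ if each term depends on at most $s$ scores. It has **rank** $s$ if each term depends on at most $s$ linear combinations of the scores. Thus order $s$ implies rank $s$. We call a bound **convex** if every term is convex, that is, if every factor is log-concave.

**Proposition 1.** *For every $q$ there are convex bounds of order $s$ with gap at most*

- (a) $\min\{\sigma^2/2,\ \sigma\sqrt{2\log\lceil K/s\rceil}\}$, *for $s\ge1$;*
- (b) $e^{8\sigma^2}/s$, *for $s\ge2$.*

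*Proof.* (a) Split the classes into $r=\lceil K/s\rceil$ blocks of size at most $s$, and let $F_j$ be the log-sum-exp of block $j$. The case $r=1$ is trivial. For $0<\lambda\le1$ and any $\alpha$,

$$\mathrm{lse}\le\frac1\lambda\log\sum_je^{\lambda F_j}\le\alpha+\frac1\lambda\Big(\sum_je^{\lambda(F_j-\alpha)}-1\Big).$$

The right side is a convex bound. With $\alpha=\lambda^{-1}\log\sum_j\mathbb Ee^{\lambda F_j}$, its expectation is $\alpha$.

Each $F_j$ is a $\sigma$-Lipschitz function of a standard Gaussian vector, so Gaussian concentration gives $\mathbb Ee^{\lambda F_j}\le e^{\lambda\mathbb EF_j+\lambda^2\sigma^2/2}$. Using $\sum_jx_j^\lambda\le r^{1-\lambda}(\sum_jx_j)^\lambda$ and then Jensen's inequality,

$$\alpha\le\mathbb E\,\mathrm{lse}+\lambda\sigma^2/2+(1/\lambda-1)\log r.$$

Take $\lambda=1$ for the first estimate and $\lambda=\min\{1,\sqrt{2\log r}/\sigma\}$ for the second.

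(b) We add a pairwise correction to the importance-sampled softmax of Bengio and Sénécal (2003). Let $\boldsymbol\xi=\mathbf f-\boldsymbol\mu$, let $\boldsymbol\pi$ be the softmax of $\boldsymbol\mu$, and put $Z=\sum_m\pi_me^{\xi_m}$. Then $\mathrm{lse}(\mathbf f)=\mathrm{lse}(\boldsymbol\mu)+\log Z$.

Fix $\mathbf f$ and draw $m_0,\dots,m_s$ independently from $\boldsymbol\pi$. Put $a_i=e^{\xi_{m_i}}$ and $\hat Z=(a_1+\dots+a_s)/s$. We have $\log Z-\mathbb E_\pi\log\hat Z\le\mathbb E_\pi[a_0/\hat Z]-1$, and

$$\frac{a_0}{\hat Z}=\frac{sa_0}{a_0+s\hat Z}+\frac{a_0^2}{\hat Z(a_0+s\hat Z)}.$$

The first fraction has mean $s/(s+1)$ by exchangeability. The second is at most $a_0^2/(s\hat Z^2)$, whose mean is at most $\mathbb E_\pi[a_0^2/a_1^2]/s$ by convexity of $x^{-2}$. Hence

$$\mathrm{lse}(\mathbf f)\le\mathrm{lse}(\boldsymbol\mu)+\mathbb E_\pi\log\hat Z+\frac1s\sum_{m,m'}\pi_m\pi_{m'}e^{2(\xi_m-\xi_{m'})}.\tag{2}$$

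This is a convex bound of order $s$. Since $\mathbb E_\pi\log\hat Z\le\log Z$ and $\mathrm{Var}(\xi_m-\xi_{m'})\le4\sigma^2$, its gap is at most $e^{8\sigma^2}/s$. ∎

### 2.2 Optimality among convex bounds

**Proposition 2.** *Let $n\ge C$ be an integer with $2^n\le K$ and $3n\le\sigma^2$. There is a Gaussian $q$, whose covariance is diagonal plus rank $n$, with the following property. For every $1\le s\le2^n/n^C$, each convex bound of rank $s$ has gap at least*

$$c\,\sigma\sqrt{\log(2^n/s)}.$$

Write $X\preceq Y$ if $\mathbb E\psi(X)\le\mathbb E\psi(Y)$ for every convex $\psi$. We construct a discrete distribution whose $s$-dimensional projections are all dominated by the Gaussian in this sense, but whose largest score is too large.

**The Gaussian.** Let $\zeta$ be standard normal. Given $\zeta$, draw a sign $t$ with probability $e^{t\zeta}/(2\cosh\zeta)$. Define

$$a_0=\mathbb E[\zeta\tanh\zeta],\qquad h_0=\mathbb E\log(2\cosh\zeta)-a_0,\qquad\kappa=\sqrt{2h_0}.$$

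The sign $t$ is uniform, $\mathbb E[\zeta\mid t]=a_0t$, and $h_0$ is the conditional entropy of $t$ given $\zeta$. In particular, $0<a_0<\mathbb E|\zeta|$ and $0<\kappa^2<2$.

Index $2^n$ of the classes by $T=\{-1,1\}^n$. Let $\omega=(g,z)\in\mathbb R^n\times\mathbb R^T$ have the standard Gaussian law $\gamma$, and set

$$f_t(\omega)=\beta\left(\langle t,g\rangle+\kappa\sqrt n\,z_t\right),\qquad\beta=\sigma/\sqrt{3n}\ge1.$$

This is the random energy model in a random field (see Arguin and Kistler, 2014). Its variances are at most $\sigma^2$. Give any remaining classes a constant score so negative that they add at most $1$ to $\mathbb E\,\mathrm{lse}$. From $\mathrm{lse}(\beta\mathbf x)\le\beta\,\mathrm{lse}(\mathbf x)$ and Jensen's inequality in $z$,

$$\mathbb E\,\mathrm{lse}\le\beta n\left(\mathbb E\log(2\cosh\zeta)+\kappa^2/2\right)+1=\beta n(a_0+\kappa^2)+1.\tag{3}$$

**The discrete distribution.** Put $L=\log(2^n/s)$, so that $C\log n\le L\le n$. Let $\eta=c_1\sqrt{L/n}$. We first choose $c_1$ small and then $C$ large. Define

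$$a=(1+\eta)a_0,\qquad b=\kappa\sqrt n\Big(1-\frac{a_0\eta}{4h_0}\Big),\qquad x_t=\left(at,\ b(e_t-2^{-n}\mathbf 1)\right),$$

where $e_t$ is a coordinate vector of $\mathbb R^T$. For small $c_1$ we have $a\le\mathbb E|\zeta|$ and

$$an+\kappa\sqrt n\,b=n(a_0+\kappa^2)+\tfrac12a_0\eta n,\qquad\tfrac12b^2\le h_0n-\tfrac14a_0\eta n.\tag{4}$$

Let $\tau$ be uniform on $T$, so that $\mathbb Ex_\tau=0$.

**Lemma.** *Every orthogonal projection $\Pi$ of rank at most $s$ satisfies $\frac n{n+1}\Pi x_\tau\preceq\Pi\omega$.*

*Proof of Proposition 2.* Each term of a convex bound $U$ of rank $s$ is a convex function of some such $\Pi\omega$. Applying the lemma term by term, and then using $U\ge\mathrm{lse}\ge f_\tau$ and (4),

$$\mathbb E_qU\ge\mathbb Ef_\tau\Big(\frac n{n+1}x_\tau\Big)\ge\beta\left(n(a_0+\kappa^2)+\tfrac12a_0\eta n-O(1)\right).$$

Subtracting (3) leaves at least $c\be\eta n$ with $\be=\beta$, which is a constant multiple of $\sigma\sqrt L$. ∎

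*Proof of the lemma.* The projection depends appreciably on $z_t$ for only a small set of classes $t$. For these classes, there is room inside $\gamma$ to inflate $g$ by the factor $1+\eta$. For the other classes, $z_t$ does not need to be large.

*Step 1: inflated laws.* Define a law $P_t$ for $\omega$ as follows. Draw each $\zeta_i$ independently from the law of $\zeta$ given the sign $t_i$, and put $g=(1+\eta)(\zeta_1,\dots,\zeta_n)$. Independently draw $z\sim\mathcal N(be_t,I)$.

The law $P_t$ has mean $(at,be_t)$ and covariance at most $4I$. Its density with respect to $\gamma$ is $2^nw_t$, where

$$w_t=R(g)\,\pi(t\mid g)\,e^{bz_t-b^2/2},\qquad\pi(t\mid g)=\prod_i\frac{e^{t_i\zeta_i}}{2\cosh\zeta_i}.$$

Here $R$ is the density ratio of $\mathcal N(0,(1+\eta)^2I)$ to $\mathcal N(0,I)$, so

$$\log R=-n\log(1+\eta)+(\eta+\tfrac12\eta^2)\sum_i\zeta_i^2\le n\eta^2+(\eta+\tfrac12\eta^2)\Big(\sum_i\zeta_i^2-n\Big).$$

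Under $P_t$, both $\sum_i\zeta_i^2-n$ and $\log\pi(t\mid g)+h_0n$ are sums of $n$ i.i.d. centered variables with fixed subexponential laws. Also $b(z_t-b)$ is centered normal with variance at most $2n$. By Bernstein's inequality, all three quantities are at most $C_1\sqrt{n\log n}$ except with probability $n^{-4}/2$, for an absolute constant $C_1$.

For large $C$ this deviation is at most $a_0\eta n/32$. Taking $c_1\le a_0/32$ and using (4), outside the exceptional event we have

$$R\le e^{2n\eta^2}=e^{2c_1^2L},\qquad w_t\le e^{-a_0\eta n/8}\le\tfrac12n^{-3}.\tag{5}$$

*Step 2: a small set uses little density.* We claim that every nonempty $V\subseteq T$ with $|V|\le2^ne^{-L/2}$ contains a class $t$ such that

$$P_t\Big(\sum_{t'\in V}w_{t'}>n^{-3}\Big)\le n^{-4}.\tag{6}$$

Draw $g$ from $P_\tau$ and then $\tau'$ from $\pi(\cdot\mid g)$. The pairs $(\tau_i,\tau_i')$ are independent, with uniform marginals and correlation $\rho=\mathbb E\tanh^2\zeta<1$. For such pairs, the small-set expansion theorem (O'Donnell, 2014, Section 9.5) states that

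$$\Pr(\tau\in V,\ \tau'\in V)\le\Pr(\tau\in V)^{2/(1+\rho)}.$$

Hence some $t\in V$ satisfies $\mathbb E_{P_t}\sum_{t'\in V}\pi(t'\mid g)\le e^{-c_2L}$, where $c_2=\frac{1-\rho}{2(1+\rho)}$.

For $t'\ne t$, the factor $e^{bz_{t'}-b^2/2}$ has mean one under $P_t$ and is independent of $g$. If $2c_1^2\le c_2/2$ and $C$ is large, it follows that

$$\mathbb E_{P_t}\Big[\mathbf 1\{R\le e^{2c_1^2L}\}\sum_{t'\in V\setminus\{t\}}w_{t'}\Big]\le e^{-c_2L/2}\le\tfrac14n^{-7}.$$

Markov's inequality and (5) give (6).

*Step 3: a decomposition of $\gamma$.* Let $S=\{t:\|\Pi(0,e_t)\|>n^{-2}\}$. Since $\Pi$ has trace at most $s$, we have $|S|\le sn^4$. Thus $v=2^{-n}|S|\le e^{-L/2}\le1/2$.

Start with $V=S$ and repeatedly remove a class $t$ satisfying (6). Let $A_t$ be the event $\{\sum_{t'\in V}w_{t'}\le n^{-3}\}$, with $V$ taken just before the removal. Then everywhere

$$\sum_{t\in S}w_t\mathbf 1_{A_t}\le n^{-3}.$$

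Indeed, at a given point, consider the first removed class whose event holds. Its set $V$ contains all classes that contribute to the sum.

For $t\in S$, put $\nu_t=P_t(\cdot\mid A_t)$. With $\delta=2n^{-3}$, we have $2^{-n}\sum_{t\in S}\nu_t\le\delta\gamma$. By Cauchy–Schwarz, the mean of $\nu_t$ is within $4n^{-2}$ of $(at,be_t)$.

For every $t\in T$, let $Q_t$ have density $\prod_i\big(1+\frac a{\mathbb E|\zeta|}t_i\,\mathrm{sign}\,g_i\big)$ with respect to $\gamma$. This law has mean $(at,0)$, and the average of the $Q_t$ is $\gamma$. Therefore

$$\gamma'=\gamma-2^{-n}\sum_{t\in S}\nu_t-(1-\delta)2^{-n}\sum_{t\notin S}Q_t$$

satisfies $0\le\gamma'\le\gamma$ and has mass $\delta(1-v)$.

For $t\notin S$, put $\nu_t=(1-\delta)Q_t+\gamma'/(1-v)$. Cauchy–Schwarz gives $\|\int\omega\,d\gamma'\|\le\sqrt\delta$, so the mean of this $\nu_t$ is within $O(n^{-3/2})$ of $(at,0)$. All the $\nu_t$ are probability measures, and their average is exactly $\gamma$.

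*Step 4: absorbing the errors.* Let $m_t$ be the mean of $\nu_t$. Jensen's inequality gives $\Pi m_\tau\preceq\Pi\omega$.

Put $d_t=\Pi(x_t-m_t)$. For $t\notin S$ we have $\|\Pi(0,be_t)\|=O(n^{-3/2})$, and the centering term in $x_t$ has norm $b2^{-n/2}$. Hence $\|d_t\|\le1/(3n)$ for all $t$ when $n$ is large. Also $\mathbb Ed_\tau=0$.

With $\tau'$ now an independent copy of $\tau$, we have $nd_\tau\preceq n(d_\tau-d_{\tau'})$. The latter vector is symmetric and has norm at most $2/3<\sqrt{2/\pi}$. For any $d$ of at most this norm in the range of $\Pi$, a uniformly signed $\pm d$ is the conditional expectation of $\Pi\omega$ given a noisy copy of $\mathrm{sign}\langle d,\omega\rangle$. Therefore $nd_\tau\preceq\Pi\omega$. Finally,

$$\frac n{n+1}\Pi x_\tau=\frac n{n+1}\Pi m_\tau+\frac1{n+1}\,nd_\tau,$$

and convexity completes the proof. ∎

**Remark.** Taking $n=\lfloor\log_2K\rfloor$ shows that Proposition 1(a) is optimal up to a constant for large $K$, $\sigma^2\ge3\log_2K$ and $s\le K/(\log K)^C$. By (3), the expected negative log likelihood of a class in $T$ is only $O(\sigma\sqrt{\log K})$. For $s\le K^{0.99}$, the gap is therefore at least a constant fraction of the quantity being bounded.

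### 2.3 Comparison with existing bounds

Proposition 2 applies to each of the following.

- The one-vs-each bound (1) is convex of order two. Merging up to $s-1$ competitors per factor gives a convex bound of order $s$.
- Bouchard's bound $\alpha+\sum_m\log(1+e^{f_m-\alpha})$ is convex of order one.
- The tilted bound comes from $\mathbf a^\top\mathbf f+\alpha-1+\sum_me^{f_m-\mathbf a^\top\mathbf f-\alpha}$, which is convex of rank one. The case $\mathbf a=0$ is the Jensen bound.
- Every quadratic upper bound on $\mathrm{lse}$ has a positive semidefinite Hessian. Diagonalizing it gives a convex bound of rank one.

For fixed $s$ and large $\sigma$ and $K$, take $n=\lfloor\min\{\log_2K,\sigma^2/3\}\rfloor$. All these bounds then have worst-case gap $\Omega(\min\{\sigma^2,\sigma\sqrt{\log K}\})$, however their parameters are tuned. Proposition 1(a) attains this rate with $s=1$.

## 3 Bounds with arbitrary terms

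We now keep the restriction on the number of classes and drop convexity.

**Proposition 3.** *For every $q$ and every $s\ge1$, there is a bound of order $s$ with gap at most $C\sigma\log K/\sqrt s$.*

*Proof.* Proposition 1(a) covers $s<4$ and $s\ge K$, so assume $4\le s<K$. Write $\mathbf f=\boldsymbol\mu+\sigma\boldsymbol\xi$. Fix $\mathbf m\in\mathbb R^K$, put $y_k=m_k+\xi_k$, and let $Y=\max_ky_k$. We first bound $Y$.

*Polynomials that select a near-maximizer.* Set

$$D=\lfloor(s-2)/2\rfloor,\qquad\theta=\frac{10\log K}D,\qquad\Delta=\sqrt{320\,\theta\log K}=O\Big(\frac{\log K}{\sqrt s}\Big).$$

Let $\tilde{\boldsymbol\xi}=e^{-\theta}\boldsymbol\xi+\sqrt{1-e^{-2\theta}}\,\boldsymbol\xi'$, where $\boldsymbol\xi'$ is an independent copy of $\boldsymbol\xi$. Let $w_k(\boldsymbol\xi)$ be the conditional probability that $k$ maximizes $m_j+\tilde\xi_j$, with ties broken by index.

Let $p_k$ be the $L^2$ projection of $w_k$ onto polynomials of degree at most $D$. If $\Sigma$ is singular, extend $p_k$ to $\mathbb R^K$ by first projecting onto the range of $\Sigma$. Conditional expectation given $\boldsymbol\xi$ multiplies the degree-$j$ Hermite component of a function of $\tilde{\boldsymbol\xi}$ by $e^{-\theta j}$. This fact and the identity $\sum_kw_k=1$ give

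$$\|p_k-w_k\|_2\le K^{-10},\qquad\sum_kp_k=1\ \text{ on all of }\mathbb R^K.\tag{7}$$

Let $B_{jk}=\mathbf 1\{y_j>y_k+\Delta\}$. If $B_{jk}=1$ and $k$ is the noisy maximizer, then $(\xi_j-\tilde\xi_j)-(\xi_k-\tilde\xi_k)>\Delta$. The left side is centered normal with variance at most $8\theta$. Hence $\mathbb E[w_kB_{jk}]\le K^{-20}$ and $\|p_kB_{jk}\|_2\le2K^{-10}$. It follows that

$$H=\sum_{j,k}p_k^2B_{jk}\qquad\text{satisfies}\qquad\mathbb EH\le4K^{-18}.$$

*A pointwise bound for each threshold.* Put $P_u=\sum_kp_k\mathbf 1\{y_k>u\}$. If $y_j>u+\Delta$ for some $j$, then (7) gives

$$|1-P_u|\le\sum_k|p_k|B_{jk}\le\sqrt{KH}.$$

In that case $P_u^2\ge1-2\sqrt{KH}\ge1-K^{-8}-K^9H$. Consequently, on all of $\mathbb R^K$,

$$\mathbf 1\{Y>u+\Delta\}\le J_u:=P_u^2+K^{-8}+K^9H.$$

The function $\sum_kw_k\mathbf 1\{y_k>u\}$ lies between $0$ and $\mathbf 1\{Y>u\}$, and is within $K^{-9}$ of $P_u$ in $L^2$. Therefore $\mathbb EJ_u\le\Pr(Y>u)+5K^{-8}$.

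*Integration.* With $m_*=\max_km_k$, we have everywhere

$$Y\le U_{\mathbf m}:=\Delta+m_*-K+\int_{m_*-K}^{m_*+K}J_u\,du+\sum_k(\xi_k-K)_+.$$

Since the $\xi_k$ have variance at most one,

$$\mathbb EU_{\mathbf m}\le\Delta+\mathbb E\max\{Y,m_*-K\}+O(K^{-7})\le\mathbb EY+\Delta+O(K^{-7}).$$

After expansion, each term of the integral is a monomial of degree at most $2D$ times a bounded function of two scores. So $U_{\mathbf m}$ has order $2D+2\le s$.

*From the maximum to the softmax.* For independent centered standard Gumbel variables $\Gamma_k$, we have $\mathrm{lse}(\mathbf f)=\mathbb E_\Gamma\max_k(f_k+\Gamma_k)$. Take $U=\sigma\,\mathbb E_\Gamma U_{(\boldsymbol\mu+\Gamma)/\sigma}$.

The coefficients of $p_k$ are measurable in $\mathbf m$. They are also uniformly bounded in $\mathbf m$, because $\|p_k\|_2\le1$ in a fixed finite-dimensional space. The average can therefore be taken term by term. The result is a bound of order $s$ with gap at most $\sigma(\Delta+O(K^{-7}))$. ∎

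Arbitrary terms must still grow polynomially with $\sigma$.

**Proposition 4.** *For every $\sigma\ge C$, there are a number of classes $K$ and a Gaussian $q$ such that every bound of order at most $\sigma^c$ has gap greater than one.*

The proof is in the Appendix. Together, the four propositions give the following separation.

**Proposition 5.** *Let $s_{\rm cvx}(\sigma)$ be the least $s$ such that, for all $K$, every Gaussian with variances at most $\sigma^2$ admits a convex bound of order $s$ with gap at most one. Define $s_{\rm gen}(\sigma)$ in the same way without convexity. For $\sigma\ge C$,*

$$e^{c\sigma^2}\le s_{\rm cvx}(\sigma)\le\lceil e^{8\sigma^2}\rceil,\qquad\sigma^c\le s_{\rm gen}(\sigma)\le C\sigma^6.$$

*Proof.* The convex estimates follow from Proposition 1(b) and from Proposition 2 with $n=\lfloor\sigma^2/3\rfloor$, $K=2^n$ and $s=\lfloor2^{n/2}\rfloor$. Proposition 4 gives the other lower bound.

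For the last inequality, use (2) with $s_0=\lceil2e^{8\sigma^2}\rceil$ samples, which has gap at most $1/2$. Up to an additive constant, each $\log\hat Z$ is the log-sum-exp of $s_0$ Gaussian scores. Replace it by the bound of Proposition 3 with gap at most $1/2$. The required order is $O(\sigma^2\log^2s_0)=O(\sigma^6)$. ∎

## 4 Discussion

For Gaussian variational inference, the one-vs-each hierarchy is limited by the log-concavity of its individual factors. No choice of variational parameters or linear projections removes this limit. Allowing other factors reduces the number of classes needed per factor from exponential to polynomial in $\sigma$.

Several questions remain open. We do not know the exponent of $\sigma$ in $s_{\rm gen}$. The bound of Proposition 3 can have $K^{O(s)}$ terms, and we give no efficient way to fit or subsample them. Proposition 2 does not cover a convex sum of non-convex terms, which would be enough to keep the training objective concave. Neither lower bound covers inequalities that hold only after taking the Gaussian expectation.

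## A Proof of Proposition 4

We restate the claim.

**Proposition 4.** *For every $\sigma\ge C$, there are a number of classes $K$ and a Gaussian $q$ such that every bound of order at most $\sigma^c$ has gap greater than one.*

*Proof.* We alternate sums and maxima while composing dual witnesses, in the spirit of hardness amplification for approximate degree (Bun and Thaler, 2015). The witness for a sum uses the leave-one-out device of Stein's method.

For a finite family of jointly Gaussian scores, call a random variable **$s$-hidden** if its conditional expectation given any $s$ or fewer scores is zero. Auxiliary randomness is allowed. Call the family **$s$-hard** if its maximum $F$ and some $s$-hidden sign $\chi\in\{-1,1\}$ satisfy

$$\mathbb EF=0,\qquad\mathbb EF^2=1,\qquad\mathbb EF^4\le6,\qquad\mathbb E[\chi F]=1/u.\tag{8}$$

Here $u$ is a large absolute constant chosen below, and $c,C$ do not depend on it in Steps 1–3. A single standard normal score is $0$-hard. We show how to turn an $s$-hard family into a $(2s+1)$-hard one.

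*Step 1: sums.* Take $N$ independent copies of the family, with variables $(F_i,\chi_i)$. Form all scores obtained by choosing one score from each copy, adding them, and dividing by $\sqrt N$. Their maximum is $A=N^{-1/2}\sum_iF_i$.

Let $\tilde F_i$ be $F_i\mathbf 1\{|F_i|\le N^{1/8}\}$ minus its mean, and define

$$v_i=\Big(\frac{u\tilde F_i}{\sqrt N},\ \frac{\chi_i}{\sqrt N},\ \frac{u\chi_i\tilde F_i}N\Big),\qquad V=\sum_iv_i-(u^2,0,0).$$

Fix a smooth $G:\mathbb R^3\to[0,1]$ that equals one on $[-2,2]^3$ and vanishes outside $[-3,3]^3$. Put

$$h=N^{-1/2}\sum_i\chi_i\,G(V-v_i).$$

Any $s$ new scores involve at most $s$ scores from copy $i$, and $V-v_i$ depends only on the other copies. So $h$ is $s$-hidden.

Since $\|v_i\|=O(uN^{-3/8})$, Taylor's theorem gives, at every sample point,

$$h=V_2G(V)-V_3\,\partial_1G(V)-\partial_2G(V)+O(u^2N^{-1/4}).\tag{9}$$

In particular, $|h|\le C$ once $N$ is large in terms of $u$.

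Now let $N\to\infty$ with $u$ fixed. The limits below hold along every sequence of laws satisfying (8), so they are uniform over such laws.

By (8), $\|F_i-\tilde F_i\|_2\to0$ while $\|F_i-\tilde F_i\|_4$ stays bounded. The formula for the fourth moment of an independent sum then shows that $A-N^{-1/2}\sum_i\tilde F_i\to0$ in $L^4$. The truncated sum has bounded moments of every order by Bernstein's inequality, so $A^4$ is uniformly integrable.

The Lyapunov central limit theorem and the law of large numbers give

$$(A,V)\Rightarrow\big(X,\ (u(X-u),X',1)\big),$$

where $X,X'$ are jointly normal, each standard, with correlation $1/u$. Let $h_\infty$ be the corresponding limit of (9). Write $\varphi$ for the standard normal density, and put $p=\varphi(u)/u$.

Since $h_\infty$ is bounded and vanishes unless $|X-u|\le3/u$, we have $\mathbb E|h_\infty|\le Cp$. Gaussian integration by parts gives

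$$\mathbb E\big[h_\infty\mathbf 1\{X>t\}\big]=\frac{\varphi(t)}u\,\mathbb E\big[G(u(t-u),X',1)\mid X=t\big].$$

For $u\le t\le u+1/u$, this is at least $cp$, because $X'$ then has conditional mean close to one and variance at most one. Writing $\psi(t)=\mathbb E[h\mathbf 1\{A>t\}]$, we conclude that for large $N$,

$$\mathbb E|h|+\Pr(A>u)\le Cp,\qquad\int_u^{u+1/u}\psi(t)^2\,dt\ge cp^2/u.\tag{10}$$

*Step 2: maxima.* Take the union of $M=\lfloor c_3/p\rfloor$ independent copies of the family from Step 1, with variables $(A_j,h_j)$. Choose the absolute constant $c_3$ so that $M(\mathbb E|h|+\Pr(A>u))\le1/2$. Put $A_*=\max_jA_j$ and

$$W=-\sum_{j\ne k}h_jh_k\,\mathbf 1\Big\{\sum_{i\ne j,k}|h_i|\le1\Big\}.$$

If any of these indicators is one, then $\sum_i|h_i|$ is bounded by an absolute constant. Hence $|W|\le C$.

Any $2s+1$ scores include at most $s$ from copy $j$ or at most $s$ from copy $k$. Thus every summand, and therefore $W$, is $(2s+1)$-hidden.

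Because $\mathbb EW=0$, we have $\mathbb E[WA_*]=-\int\mathbb E[W\mathbf 1\{A_*\le t\}]\,dt$. By independence and $\mathbb Eh=0$,

$$\mathbb E[WA_*]=M(M-1)\int\psi(t)^2\,\Pr\Big(\max_{i\ge3}A_i\le t,\ \sum_{i\ge3}|h_i|\le1\Big)\,dt.$$

For $t\ge u$, the probability is at least $1/2$ by Markov's inequality and a union bound. So (10) gives $\mathbb E[WA_*]\ge c/u$.

*Step 3: normalization.* Let $X_*$ be the maximum of $M$ independent standard normals. As $u\to\infty$, the variable $u(X_*-u)$ converges to a shifted standard Gumbel variable, together with all its moments (Pickands, 1968). That limit has standard deviation $\pi/\sqrt6$ and standardized fourth moment $27/5$.

Choose $u$ large, and then $N$ large. By uniform integrability, the standard deviation of $A_*$ lies in $[1/u,2/u]$, and its standardized fourth moment is at most $6$.

Shift and scale all scores so that their maximum $F'$ has mean zero and variance one. Then $\mathbb E[WF']\ge c$, while $|W|\le C$. For $u\ge C/c$, some multiple $W'$ of $W$ therefore has $|W'|\le1$ and $\mathbb E[W'F']=1/u$. A random sign with conditional mean $W'$ shows that the new family is $(2s+1)$-hard.

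*Step 4: iteration.* The numbers $u,M,N$ are now absolute constants. Each round changes the number of scores from $K$ to $MK^N$ and multiplies their largest standard deviation by at most $u$. After $d$ rounds the family is $(2^d-1)$-hard, and both $\log K$ and the standard deviations are $e^{O(d)}$.

Multiply all scores by $u(2+\log K)$, and let $q$ be their law. Since $\mathbb EF=0$, we have $\mathbb E_q\mathrm{lse}\le\log K$. Every term of a bound $U$ of order $2^d-1$ is uncorrelated with $\chi$. As $1+\chi\ge0$,

$$\mathbb E_qU=\mathbb E[(1+\chi)U]\ge u(2+\log K)\,\mathbb E[(1+\chi)F]=2+\log K.$$

The gap is thus at least two, and the standard deviations are still $e^{O(d)}$. Taking $d$ to be a small constant multiple of $\log\sigma$ completes the proof. ∎
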